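\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\underline\theta}
\newcommand{\hi}{\bar\theta}

\title{Designing Markets for Multiproduct Screening:\\ Unique Optimal Composition under Separable Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A designer chooses the distribution of buyer types, and a monopolist then offers a profit-maximizing menu. \citet{K} shows that with one good and a curvature condition on cost, a unique market generates each Pareto efficient pair of consumer surplus and profit. We remove the curvature condition and allow any number of goods. Types lie in a box, and costs are additive across goods and convex and Lipschitz in quality. The unit cost of a good may rise or fall with the buyer's value for it, provided net value is continuous, nonnegative, and strictly increasing. For every nonnegative weight on profit the optimal market is unique, and these markets trace the whole Pareto frontier. Values are comonotone, each marginal is determined by a scalar differential equation, and separate sales are optimal. If unit costs are nondecreasing in value, uniqueness extends to negative weights, and segmentation cannot raise maximum consumer surplus at any profit level. The proof bounds welfare in all markets at once by letting the seller tilt her menu toward one fixed menu.
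\end{abstract}

\section{Introduction}

What buyers gain from trading with a screening monopolist depends on who else is in the market. If all buyers are alike, the seller takes the entire surplus. If they differ, she leaves them information rents, but she also distorts quality. It is therefore natural to ask which distributions of buyer types produce efficient combinations of consumer surplus and profit.

\citet{K} studies this question for one good, with buyer utility $\theta x-t$ and seller cost $m(\theta)x+C(x)$. He takes $m$ to be smooth and nondecreasing with slope below one, and $C$ to be twice continuously differentiable with $C''>0$. His main theorem has a qualitative part: when consumers get more weight than the seller, an optimal market has connected support, serves and separates its buyers, and has an atom at the top. Its other conclusions are that the optimal market is unique and that weighted problems recover every efficient payoff. These require a third derivative and the curvature condition $-xC'''/C''<2$. His results on convexity of the surplus set and on segmentation require $-xC'''/C''<1$.

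Our main result, Theorem~\ref{thm:main}, strengthens that theorem in three ways. First, no curvature condition is needed. Uniqueness and the description of the frontier hold for every convex Lipschitz cost of quality, including costs with kinks and linear pieces. Second, $m$ need not be monotone, so selection may be advantageous. We ask only that net value $\theta-m(\theta)$ be continuous, nonnegative, and strictly increasing. Third, there may be any number of goods, each with its own cost of this form. The designer picks an arbitrary joint distribution of values on a box, and the seller picks an arbitrary multiproduct menu.

With several goods the seller's problem has no known general solution, yet the designer's problem can be solved completely. The optimal market is unique, and in it a buyer occupies the same rank for every good. Each marginal is the market that would be optimal if that good were sold alone. The seller is free to bundle but gains nothing by doing so. It follows that a market whose values are not comonotone is never Pareto efficient.

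The argument in \citet{K} irons virtual values, which is a one-dimensional operation, and inverts a first-order condition, which is where curvature enters. We use neither step. For each welfare weight we construct one incentive-compatible \emph{shadow menu}. In any market, the seller could move her menu slightly toward the shadow menu, and she does not want to. This single inequality gives a tight bound on the weighted sum of consumer surplus and profit. Perturbing the shadow menu then shows that only one market attains the bound.

The same bound describes more of the surplus set. When each type-dependent unit cost is nondecreasing, segmentation cannot raise maximum consumer surplus at a given profit. If in addition the lowest type has no gains from trade, the surplus set is convex (Theorem~\ref{thm:geometry}). Neither statement needs curvature. An extension treats some nonseparable technologies under private values, including positive definite quadratic costs and unit demand (Proposition~\ref{prop:lines}). We do not solve the problem for an arbitrary convex cost of the quality vector.

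\subsection{Related literature}

The closest paper is \citet{K}, from which we take the question, the one-good model, and several tools. These are the logarithmic rank variable, the continuity argument that passes from weighted problems to the frontier, and dilution by a type with no gains from trade. To build a nonconvex surplus set, he also uses a verification function that bounds a weighted sum of payoffs from below in the one-good model. Our differential equation is the counterpart of his inequality for upper bounds. The new steps are to solve it without smoothness, to prove that the solution is concave, and to read its slope as a menu. The last step is what makes the bound valid for multidimensional types. The first term of our Hamiltonian contains the local information rent of \citet{BHW}, who study segmentation of a fixed one-dimensional market. \citet{BHM} characterize attainable payoffs as shares of first-best surplus for one good with constant-elasticity cost.

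\citet{CSz} solve the buyer's choice of a value distribution for one indivisible good, and \citet{RS} solve the related learning problem. Certifying an extremal distribution by a fixed mechanism is a familiar idea in robust mechanism design; see \citet{Du}. For an indivisible good with zero cost and zero weight on profit, our shadow menu is the minimax-regret random price of \citet{BS}. \citet{KRK} extend the minimax-regret result to several indivisible goods and obtain separate sales and a comonotone worst case. Since consumer surplus never exceeds regret, their result yields our optimal value in that special case when values range upward from zero. With strictly convex costs the seller distorts quality, and we compare her menu with a small move toward the fixed menu instead of a complete switch to it.

The screening problem itself is that of \citet{MR} and, with several goods, \citet{Arm} and \citet{RC}. Optimality of separate sales under comonotone values with regular marginals is known; see \citet{Car}. Our task is to show that the designer wants such a market and no other. \citet{DR} study buyer-optimal learning about several indivisible goods under a fixed prior.

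\section{Model}

There are $n\geq1$ goods. A buyer has a private type $\theta\in\Theta:=\prod_j[\lo_j,\hi_j]$, where $\lo_j<\hi_j$. The seller provides qualities $x\in\prod_j[0,\bar x_j]$, where $\bar x_j>0$, in exchange for a payment $t\in\R$.

\subsection{Preferences and costs}

The buyer's outside option is zero, and payoffs are
\[
 u_B=\theta\cdot x-t,\qquad
 u_S=t-\sum_{j=1}^n\bigl[m_j(\theta_j)x_j+C_j(x_j)\bigr].
\]
The net value of good $j$ is $\nu_j(\theta_j):=\theta_j-m_j(\theta_j)$, and $\bar\nu_j:=\nu_j(\hi_j)$.

\begin{assumption}\label{ass:nu}
Each $\nu_j$ is continuous and strictly increasing, with $\nu_j(\lo_j)\geq0$.
\end{assumption}

\begin{assumption}\label{ass:C}
Each $C_j$ is convex and Lipschitz on $[0,\bar x_j]$. Its value and its right derivative at zero are zero.
\end{assumption}

A nonzero slope at the origin can be moved into $m_j$. For $z\geq0$ let
\[
 \pi_j(z):=\max_{0\leq x\leq\bar x_j}\{zx-C_j(x)\},
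\]
and let $q_j(z)$ and $q_j^-(z)$ be the largest and smallest maximizers. The function $q_j$ is nondecreasing and right-continuous, and $\pi_j(z)=\int_0^zq_j$. For $z>0$ we have $q_j^-(z)=q_j(z-)>0$, while $q_j^-(0)=0$. A quality is \emph{efficient} for $\theta_j$ if it is a maximizer at $z=\nu_j(\theta_j)$.

The model of \citet{K} is a special case with $n=1$. The choice $C_j=0$, $\bar x_j=1$ describes an indivisible good, with $x_j$ the probability of delivery. A piecewise linear $C_j$ describes finitely many quality tiers and lotteries over them.

\subsection{Markets, outcomes, and the weighted problems}

A \emph{menu} is a Borel map $M=(x,t)$ on $\Theta$ that is incentive compatible and individually rational. Equivalently, the rent $U(\theta)=\theta\cdot x(\theta)-t(\theta)$ is nonnegative and convex, and $x(\theta)$ is a subgradient of $U$ at every $\theta$. Convex combinations of menus are menus. A menu \emph{sells separately} if it is a sum of one-good menus.

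A \emph{market} is a distribution $G\in\Delta(\Theta)$. An \emph{outcome} is a market together with a menu that maximizes expected profit in it. Its payoffs are $\CS=\E_G[U]$ and $\Pi=\E_G[u_S]$, and total surplus is $\TS=\CS+\Pi$. The surplus set $\mathcal V$ consists of the pairs $(\CS,\Pi)$ of all outcomes. If the seller has several optimal menus, each of them contributes a point. For a weight $\beta$ on profit, let
\[
 W(\beta):=\sup\{c+\beta p:(c,p)\in\mathcal V\}.
\]
An outcome attaining $W(\beta)$ is \emph{optimal}, and so is its market. Every $\beta\geq0$ is called \emph{admissible}. If all $m_j$ are nondecreasing, negative weights are admissible too.

\section{Optimal Markets and the Pareto Frontier}

The \emph{one-good problem} for good $j$ is the model with the other goods removed. The \emph{comonotone coupling} of distributions with quantile functions $Q_1,\dots,Q_n$ is the law of $(Q_1(u),\dots,Q_n(u))$ for $u$ uniform on $[0,1]$.

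\begin{theorem}[Optimal markets and the Pareto frontier]\label{thm:main}
Let Assumptions~\ref{ass:nu}--\ref{ass:C} hold.
\begin{enumerate}[label=(\roman*)]
\item For each admissible $\beta$ there is exactly one optimal market $G_\beta$, and all optimal outcomes have the same payoffs $(\CS_\beta,\Pi_\beta)$. The market $G_\beta$ is the comonotone coupling of the optimal markets $G_{\beta,j}$ of the one-good problems. Its payoffs are the sums of theirs and are attained by selling separately. If $\beta\geq1$, then $G_\beta=\delta_{\hi}$.

\item If $\beta\in[0,1)$, the support of $G_{\beta,j}$ is a nondegenerate interval $[\ell_j,\hi_j]$. It has a positive density on $[\ell_j,\hi_j)$, and its only atom is at $\hi_j$. In every optimal outcome, almost surely, the quality of good $j$ is efficient when $\theta_j=\hi_j$, and otherwise equals a fixed nondecreasing function of $\theta_j$ that is bounded away from zero. This function is strictly increasing if $q_j(0)=0$ and $q_j$ is differentiable on $(0,\bar\nu_j)$.

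For admissible $\beta<0$ the same holds, except that a good with $\nu_j(\lo_j)=0$ may instead have $G_{\beta,j}=\delta_{\lo_j}$.

\item The Pareto frontier of $\mathcal V$ is $\{(\CS_\beta,\Pi_\beta):\beta\in[0,1]\}$. Each of its points is generated by exactly one market.
\end{enumerate}
\end{theorem}

The differentiability condition in (ii) holds under the two basic assumptions of \citet{K}. Thus even for $n=1$ the theorem shows that his curvature condition can be deleted.

\subsection{Proof outline}

Fix an admissible $\beta<1$ and put $\alpha:=1-\beta$. In this outline only, suppose costs are differentiable.

\paragraph{One deviation bounds all markets.}
Take a nondecreasing quality schedule $a_j(\theta_j)$ for each good. Let $\widehat M$ be the menu that sells these qualities separately and leaves rent $\sum_j\widehat U_j$, where $\widehat U_j(\theta_j)=\int_{\lo_j}^{\theta_j}a_j$. Given any outcome, let $\Lambda$ be the derivative of profit as the seller moves her menu toward $\widehat M$, and let $z_j=C_j'(x_j)$. Then $\Lambda\leq0$, and
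\begin{equation}\label{eq:outline}
 \CS+\beta\Pi=\alpha\Lambda+\sum_j\E\Bigl[(\nu_j-z_j)(x_j-\alpha a_j)+\beta\pi_j(z_j)+\alpha\widehat U_j\Bigr].
\end{equation}
The seller's actual payments do not appear in the sum. Each bracket involves only $\theta_j$ and $x_j$, however the goods are bundled. We choose $a_j$ so that the maximum of the bracket over $x_j$ equals a constant $K_j$ on an upper interval of values and is smaller below it. Every outcome then satisfies $\CS+\beta\Pi\leq\sum_jK_j$.

\paragraph{Why curvature is not needed.}
The schedule $a_j$ solves a scalar differential equation, and comparing the equation at two values shows that $a_j$ is increasing. So $\widehat M$ is indeed a menu. The bracket has increasing differences in $z_j$ and $(\nu_j,a_j)$. Its maximizers therefore rise with $\theta_j$, whether or not it is concave in $z_j$, and there can be several of them at only countably many values. We take these maximizers as virtual values. The comonotone market they define attains the bound.

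\paragraph{Why the market is unique.}
In an optimal outcome $\Lambda=0$, so $\widehat M$ is a best direction of deviation for the seller. The shadow rent is strictly convex on the relevant region and can be perturbed both ways. Perturbations that depend on one value determine the marginals. Perturbations by a product of functions of two values act as small bundle discounts and surcharges. The seller is indifferent to all of them only if the two values have the same rank.

\subsection{Characterization}\label{sec:char}

Fix a good and drop its subscript. For $0\leq z\leq y\leq\bar\nu$ and $a\geq0$, define
\[
 h(z;y,a):=(y-z)\bigl(q(z)-\alpha a\bigr)+\beta\pi(z),\qquad
 H(y,a):=\max_{0\leq z\leq y}h(z;y,a).
\]
Let $A(y,w)$ be the smallest $a\geq0$ with $H(y,a)\leq\max\{w,\beta\pi(y)\}$. Consider the equation
\begin{equation}\label{eq:ode}
 V(\theta)=\beta\pi(\bar\nu)+\alpha\int_\theta^{\hi}A\bigl(\nu(v),V(v)\bigr)\,dv,
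 \qquad\lo\leq\theta\leq\hi.
\end{equation}
Given its solution, put
\[
 a(\theta):=A(\nu(\theta),V(\theta)),\qquad K:=V(\lo),\qquad
 \ell:=\inf\{\theta:a(\theta)>0\},
\]
\[
 Z(\theta):=\{z\in[0,\nu(\theta)]:h(z;\nu(\theta),a(\theta))=V(\theta)\}.
\]
The schedule $a$ is the shadow quality, and $\alpha\widehat U=K-V$. Where $Z(\theta)$ is nonempty, let $\phi(\theta):=\max Z(\theta)$ and $d(\theta):=\nu(\theta)-\phi(\theta)$. Call the good \emph{active} if $K>\beta\pi(\nu(\lo))$.

\begin{proposition}[The optimal marginals]\label{prop:char}
Let Assumptions~\ref{ass:nu}--\ref{ass:C} hold and let $\beta<1$ be admissible. For each good, \eqref{eq:ode} has a unique solution, and $W(\beta)=\sum_jK_j$. A good can be inactive only if $\beta<0$ and $\nu(\lo)=0$, and its optimal marginal is then $\delta_{\lo}$. The optimal marginal $F$ of an active good is given by
\begin{equation}\label{eq:marginal}
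 1-F(\theta)=\exp\Bigl\{-\int_\ell^\theta\frac{dv}{d(v)}\Bigr\},\qquad\ell\leq\theta<\hi,
\end{equation}
with the remaining mass at $\hi$. A value $\theta\in[\ell,\hi)$ has virtual net value $\phi(\theta)$ and, almost surely, receives quality $q(\phi(\theta))$.
\end{proposition}

Under the assumptions of \citet{K}, $\alpha a$ is his state variable $B$, and the first-order condition for maximizing $h$ is his state--control relation. Maximizing $h$ globally selects the right root when that relation has several.

\subsection{Two examples}

Both examples have $m_j=0$, values in $[0,1]$, and $\beta=0$.

\begin{example}[An indivisible good and a good of variable quality]
Let $\bar x_1=\bar x_2=1$, $C_1=0$, and $C_2(x)=x^2/2$. For good 1, $V_1(\theta)=-\theta\log\theta$ and $\phi_1=0$ on $[1/e,1)$. For good 2, $H(y,a)=(y-a)^2/4$ when $a\leq y$. Let $T\approx1.571$ be the first positive zero of the cosine. Then \eqref{eq:ode} is solved by
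\[
 \theta_2(s)=\sqrt2\,e^{(s-T)/2}\cos\frac s2,\qquad
 a_2(s)=\sqrt2\,e^{(s-T)/2}\sin\frac s2,\qquad 0\leq s\leq T,
\]
with $V_2=(\theta_2-a_2)^2/4$ on this range and constant below it. Here $\dot\theta_2=d_2$. Among all distributions on the unit square, consumer surplus is therefore uniquely maximized by the law of
\[
 \bigl(\min\{e^{\tau-1},1\},\ \theta_2(\min\{\tau,T\})\bigr),
\]
where $\tau$ is exponential with mean one. The maximum is $e^{-1}+e^{-T}/2\approx0.472$.
\end{example}

\begin{example}[A gap in the product line]
Let $n=1$, $q(z)=z+(z-0.9)_+^{3/2}$ on $[0,1]$, $\bar x=q(1)$, and $C'=q^{-1}$. This cost is twice continuously differentiable with $C''>0$, but it violates the curvature condition. For $y>0.9$, the second difference of $h$ at $z=0.9$ with step $\varepsilon$ is $(y-0.9-\varepsilon)\varepsilon^{3/2}-2\varepsilon^2$, which is positive for small $\varepsilon$. By Lemma~\ref{lem:contact} below, $0.9$ is thus neither a value nor a one-sided limit of $\phi$ on $[\ell,1)$.

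Since $0\leq\phi(\ell)<\ell$, we have $a(\ell)=0$, so $\phi(\ell)$ maximizes $(\ell-z)q(z)$. If $\phi(\ell)\geq0.9$, the maximum would be below $0.11$, whereas $z=\ell/2$ would give more than $0.2$. Hence $\phi(\ell)<0.9$. Near the top, $q(\phi)>a\to\bar x$ by Lemmas~\ref{lem:contact} and~\ref{lem:mono}. So $\phi$ jumps over $0.9$. The optimal market is unique and has connected support, but an interval of intermediate qualities is not sold. This cannot happen under the curvature condition, where \citet{K} proves that quality is continuous.
\end{example}

\section{Geometry of the Surplus Set}

Let $P^{\min}$ be the infimum of profit over outcomes, and let $P^{\max}:=\sum_j\pi_j(\bar\nu_j)$. For an attainable profit $p$, put $\Gamma(p):=\sup\{c:(c,p)\in\mathcal V\}$. A \emph{segmentation} is a finite list of outcomes with population weights. Its payoff is the weighted average of theirs.

\begin{theorem}[The surplus set and segmentation]\label{thm:geometry}
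Let Assumptions~\ref{ass:nu}--\ref{ass:C} hold, and let every $m_j$ be nondecreasing.
\begin{enumerate}[label=(\roman*)]
\item For each $p\in(P^{\min},P^{\max}]$, exactly one market generates $(\Gamma(p),p)$, and it is $G_\beta$ for some $\beta\leq1$. The function $\Gamma$ is concave on this interval. No segmentation with aggregate profit $p$ has consumer surplus above $\Gamma(p)$, and this also holds at $p=P^{\min}$ if that profit is attainable.
\item If $\nu_j(\lo_j)=0$ for every $j$, then $\Gamma(0)=0$ and
\[
 \mathcal V=\{(c,p):0\leq p\leq P^{\max},\ 0\leq c\leq\Gamma(p)\}.
\]
In particular, $\mathcal V$ is convex.
\end{enumerate}
\end{theorem}

\citet{K} obtains these conclusions for one good when $-xC'''/C''<1$. His nonconvex example shows that the extra hypothesis in (ii) cannot simply be dropped.

\section{Extension: Product Lines}

We now let each good be a line of related products, so that costs need not be additive within a line. Values are private. Line $j$ has a compact convex set of \emph{designs} $\Xi_j\subset\R^{k_j}$ containing the origin. The buyer's \emph{taste} $\omega_j$ lies in a compact set $\Omega_j\subset\R^{k_j}$ that is star-shaped about the origin. A contract specifies a grade $x_j\in[0,\bar x_j]$ and a design $\xi_j\in\Xi_j$ for each line, and payoffs are
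\[
 u_B=\sum_jx_j\,\omega_j\cdot\xi_j-t,\qquad u_S=t-\sum_jC_j(x_j).
\]
A market is any distribution on $\prod_j\Omega_j$. Menus and outcomes are defined as before. For instance, let $\Xi_j=\{\xi:\xi^\top\Sigma\xi\leq1\}$ with $\Sigma$ positive definite, and let $C_j(x)=x^2/2$. The bundle $b=x\xi$ then costs $b^\top\Sigma b/2$. The simplex $\Xi_j=\{\xi\geq0:\sum_i\xi_i\leq1\}$ with $C_j=0$ and $\bar x_j=1$ gives unit demand.

Define the \emph{index} $r_j(\omega_j):=\max_{\xi\in\Xi_j}\omega_j\cdot\xi$, and call the maximizers the \emph{favorite} designs of $\omega_j$. Such an index underlies the cost-based tariffs of \citet{Arm}. Suppose $\hi_j:=\max_{\Omega_j}r_j>0$, and write a maximizing taste as $\hi_je_j$. The \emph{index model} is the model of Section~2 with values in $[0,\hi_j]$, $m_j=0$, and costs $C_j$. Let $G_\beta$ be its optimal market.

\begin{proposition}[Product lines]\label{prop:lines}
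In the product-line model, let Assumption~\ref{ass:C} hold and let $\beta\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item The law of $(\theta_1e_1,\dots,\theta_ne_n)$, with $\theta\sim G_\beta$, is an optimal market. In every optimal outcome the vector of indices has law $G_\beta$, and payoffs are $(\CS_\beta,\Pi_\beta)$. The Pareto frontier is that of the index model.
\item Suppose that, for every $j$, the index has only one maximizer on $\Omega_j$, and every taste with positive index that shares a favorite design with $e_j$ is a multiple of $e_j$. Then the optimal market is unique.
\end{enumerate}
\end{proposition}

In the quadratic case the favorite design of $\omega\neq0$ is a positive multiple of $\Sigma^{-1}\omega$, so the second condition in (ii) is automatic.

\section{Conclusion}

When costs are convex and additive across goods and net values increase with values, each efficient division of surplus comes from one market, and that market is one-dimensional. Curvature of cost affects whether the product line has gaps, but it plays no role in uniqueness. The deviation behind \eqref{eq:outline} is available for any convex cost of the quality vector. Outside the classes treated here, we do not know when the resulting bound is attained.

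\newpage
\section*{\LARGE Appendix}
\appendix

\section{Optimal Markets and the Pareto Frontier}

This appendix proves Theorem~\ref{thm:main} and Proposition~\ref{prop:char}. Until Subsection~\ref{app:complete}, fix an admissible $\beta<1$, and put $\alpha=1-\beta$ and $\kappa=\min\{\alpha,1\}$. Throughout, $\tau$ is an exponential random variable with mean one.

\subsection{The shadow menu}\label{app:shadow}

We work with one good and use the notation of Subsection~\ref{sec:char}. For $\theta<\theta'$, write $\Delta$ for the increment from $\theta$ to $\theta'$. If $\beta<0$, admissibility gives $0<\Delta\nu\leq\Delta\theta$. For either sign of $\beta$, therefore,
\begin{equation}\label{eq:kappa}
 \alpha\Delta\theta+\beta\Delta\nu\geq\kappa\Delta\theta.
\end{equation}
For distinct $y,z\geq0$, let $\bar q=[\pi(y)-\pi(z)]/(y-z)$ be the average of $q$ between them. For all $x$ and $a$,
\begin{equation}\label{eq:identity}
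 (y-z)(x-\alpha a)+\beta\pi(z)
 =\beta\pi(y)+(y-z)\bigl[(x-\bar q)+\alpha(\bar q-a)\bigr].
\end{equation}
The maximum defining $H$ is attained because $q$ is upper semicontinuous. The function $H$ is continuous, since it is the supremum over $z\in[0,\bar\nu]$ of $(y-z)^+(q(z)-\alpha a)+\beta\pi(\min\{y,z\})$, and these functions of $(y,a)$ are locally Lipschitz uniformly in $z$.

\begin{lemma}[Solving the equation]\label{lem:ode}
We have $0\leq A(y,w)\leq q^-(y)$, with $A(y,w)=q^-(y)$ when $w\leq\beta\pi(y)$. The function $A$ is continuous and nonincreasing in $w$, and jointly continuous on $\{w>\beta\pi(y)\}$. Equation~\eqref{eq:ode} has a unique solution, which is Lipschitz.
\end{lemma}

\begin{proof}
Clearly $A(0,w)=0$. For $y>0$, \eqref{eq:identity} gives
\begin{equation}\label{eq:A}
 \alpha A(y,w)=\sup_{0\leq z<y}\Bigl[q(z)-\beta\bar q-\frac{(w-\beta\pi(y))^+}{y-z}\Bigr]^+.
\end{equation}
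Here $q(z)-\beta\bar q\leq\alpha\bar q\leq\alpha q^-(y)$, and $q(z)-\beta\bar q\to\alpha q^-(y)$ as $z\uparrow y$. This proves the first sentence. On $[\beta\pi(y),\infty)$, the function $A(y,\cdot)$ is a finite supremum of nonincreasing affine functions. It is thus convex and lower semicontinuous, hence continuous, on that closed half-line. It is constant to the left of it.

On a small rectangle where $w-\beta\pi(y)\geq\eta>0$, the term indexed by $z$ in \eqref{eq:A} vanishes for $0<y-z\leq\eta/(\alpha\bar x)$. Extended by zero to $y\leq z$, it is Lipschitz in $(y,w)$ with a constant independent of $z$. This proves joint continuity.

It follows that $A(\nu(\theta),w)$ is bounded, Borel in $\theta$, and continuous in $w$. Carath\'eodory's theorem \citep[Chapter~2]{CL} states that a differential equation with such a right-hand side has an absolutely continuous solution through any given point. By boundedness, the solution is Lipschitz and exists on the whole interval. If $V_1$ and $V_2$ solve \eqref{eq:ode}, monotonicity of $A$ in $w$ makes $(V_1-V_2)^2$ nondecreasing. It vanishes at $\hi$, so $V_1=V_2$.
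\end{proof}

Put $D:=V-\beta\pi\circ\nu$ and $J:=\{\theta:D(\theta)>0\}$. By Lemma~\ref{lem:ode}, $a$ is continuous on $J$, and $0\leq a\leq q^-\circ\nu$ everywhere.

\begin{lemma}[Active and inactive goods]\label{lem:D}
We have $D\geq0$. For an active good, $J=[\lo,\hi)$. For an inactive good, $J=(\lo,\hi)$, $\beta<0$, and $\nu(\lo)=K=0$. Moreover,
\begin{equation}\label{eq:HJ}
 H(\nu(\theta),a(\theta))\leq V(\theta),\quad\text{with equality if }a(\theta)>0.
\end{equation}
\end{lemma}

\begin{proof}
Note that $D(\hi)=0$. Once $D\geq0$ is known, \eqref{eq:HJ} follows from the definition of $A$ and continuity of $H$.

Let $\beta\geq0$. Then $D$ is nonincreasing, so $D\geq0$. If $D(\theta)=0$ for some $\theta<\hi$, then $D=0$ and $a=q^-\circ\nu>0$ on $(\theta,\hi]$. This gives $V(\theta)>\beta\pi(\bar\nu)\geq\beta\pi(\nu(\theta))$, a contradiction.

Let $\beta<0$. Since $\nu$ is $1$-Lipschitz, $D$ is Lipschitz and $(\pi\circ\nu)'\leq q^-\circ\nu$ almost everywhere. Almost everywhere on $\{D<0\}$ we thus have $D'\leq-(\alpha+\beta)\,q^-\circ\nu\leq0$. So $D$ could never return from a negative value to $D(\hi)=0$, and $D\geq0$. Suppose $D(\theta_0)=0$ with $\theta_0<\hi$, and put $y_0=\nu(\theta_0)$. For $\theta>\theta_0$, the inequality $h(y_0;\nu(\theta),a(\theta))\leq V(\theta)$ gives
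\[
 \alpha a(\theta)\geq q(y_0)+\frac{\alpha}{\nu(\theta)-y_0}\int_{\theta_0}^\theta a
 \geq q(y_0)+\frac{\alpha}{\theta-\theta_0}\int_{\theta_0}^\theta a.
\]
Taking lower limits as $\theta\downarrow\theta_0$ yields $q(y_0)=0$. Hence $y_0=0$, $\theta_0=\lo$, and $K=0$.
\end{proof}

\begin{lemma}[The maximizers]\label{lem:contact}
If $\theta\in J$ and $z\in Z(\theta)$, then $z<\nu(\theta)$ and $a(\theta)<q(z)$. For compact $I\subset J$, the set $\{(\theta,z,q(z)):\theta\in I,\ z\in Z(\theta)\}$ is compact. In particular, $\nu(\theta)-z$ and $q(z)-a(\theta)$ are bounded away from zero on it.
\end{lemma}

\begin{proof}
Write $y=\nu(\theta)$, $a=a(\theta)$, and $h(\cdot)=h(\cdot\,;y,a)$. Since $h(y)=\beta\pi(y)<V(\theta)$, we have $z<y$. Suppose $q(z)\leq a$. If $\beta\geq0$, the bracket in \eqref{eq:identity} at $x=q(z)$ equals $\beta(q(z)-\bar q)+\alpha(q(z)-a)\leq0$. Then $h(z)\leq\beta\pi(y)<V(\theta)$, a contradiction.

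If $\beta<0$, put $L(v)=\pi(v)+a(y-v)$, so that $h(v)=(y-v)(q(v)-a)+\beta L(v)$. Let $b=\sup\{v\in[z,y]:q(v)\leq a\}$. The function $L$ is nonincreasing on $[z,b]$, so $V(\theta)=h(z)\leq\beta L(b)$. If $b=y$, this contradicts $D(\theta)>0$. If $b<y$, then for $v$ slightly above $b$,
\[
 h(v)-\beta L(b)\geq\bigl(q(v)-a\bigr)\bigl[y-v+\beta(v-b)\bigr]>0,
\]
which contradicts \eqref{eq:HJ}.

For compactness, let points $(\theta_k,z_k,q(z_k))$ of the set converge to $(\theta,z,x)$. Then $x\leq q(z)$, and continuity of $a$ on $J$ gives
\[
 V(\theta)=(\nu(\theta)-z)(x-\alpha a(\theta))+\beta\pi(z)\leq h(z;\nu(\theta),a(\theta))\leq V(\theta).
\]
So $z\in Z(\theta)$. Then $z<\nu(\theta)$, which forces $x=q(z)$.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $\ell<\hi$, and $\ell=\lo$ for an inactive good. The schedule $a$ is zero below $\ell$, strictly increasing on $[\ell,\hi]$, and continuous at $\hi$.
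\item For $\theta\in J$, the set $Z(\theta)$ is nonempty if and only if $\theta\geq\ell$. If $\theta<\theta'$ are in $J$, $z\in Z(\theta)$, and $z'\in Z(\theta')$, then $z\leq z'$. On $J\cap[\ell,\hi)$, the function $\phi$ is nondecreasing and right-continuous, and $Z=\{\phi\}$ outside a countable set.
\item Almost everywhere on $(\ell,\hi)$,
\begin{equation}\label{eq:growth}
 a'(\theta)\geq\frac{\kappa\,a(\theta)}{\alpha\,d(\theta)}.
\end{equation}
The integral $T:=\int_\ell^{\hi}dv/d(v)$ is finite for an active good. For an inactive good, $\int_\ell^\theta dv/d(v)=\infty$ for every $\theta>\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta\in J$, $z\in Z(\theta)$, and $\theta'>\theta$. Subtract $V(\theta)=h(z;\nu(\theta),a(\theta))$ from $V(\theta')\geq h(z;\nu(\theta'),a(\theta'))$ to get
\[
 -\alpha\int_\theta^{\theta'}a\geq\bigl(q(z)-\alpha a(\theta)\bigr)\Delta\nu-\alpha\bigl(\nu(\theta')-z\bigr)\Delta a.
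\]
Rearranging and using \eqref{eq:kappa},
\begin{equation}\label{eq:key}
 \alpha\bigl(\nu(\theta')-z\bigr)\Delta a\geq
 \alpha\int_\theta^{\theta'}[a(v)-a(\theta)]\,dv+\kappa a(\theta)\Delta\theta+\bigl(q(z)-a(\theta)\bigr)\Delta\nu.
\end{equation}
The last term is positive by Lemma~\ref{lem:contact}, and the integral is $o(\Delta\theta)$.

(a) If $\theta\in J$ and $a(\theta)>0$, then $Z(\theta)\neq\emptyset$ by \eqref{eq:HJ}. By \eqref{eq:key} with $z=\phi(\theta)$, the lower right Dini derivative of $a$ at $\theta$ is at least $\kappa a(\theta)/(\alpha d(\theta))>0$. If $a(\theta)=0$, that derivative is nonnegative because $a\geq0$. A continuous function with nonnegative lower right Dini derivatives is nondecreasing. So $a$ is nondecreasing on $J$, and strictly increasing where positive.

Letting $\theta\uparrow\hi$ in \eqref{eq:HJ} gives $H(\bar\nu,a(\hi-))\leq V(\hi)$. Hence $a(\hi-)\geq a(\hi)=q^-(\bar\nu)>0$. The reverse inequality follows from $a\leq q^-\circ\nu$. Thus $a$ is continuous at $\hi$, and $\ell<\hi$.

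For an inactive good, $a(\lo)=0$ and $V\leq0$. For $y>0$ and small $z>0$, we have $h(z;y,0)\geq(y-\alpha z)q(z)>0$. So \eqref{eq:HJ} requires $a(\theta)>0$ for all $\theta>\lo$.

(b) The set $Z(\theta)$ is nonempty for $\theta>\ell$. By compactness it is also nonempty at $\ell$ if $\ell\in J$. If $z\in Z(\theta)$ with $\theta<\theta'<\ell$, then \eqref{eq:key} would read $0\geq q(z)\Delta\nu>0$.

Next suppose $\theta<\theta'$, $z\in Z(\theta)$, $z'\in Z(\theta')$, and $z'<z$. Both points are feasible in both maximization problems. Adding the two optimality inequalities gives
\[
 \bigl(q(z')-q(z)\bigr)\Delta\nu+\alpha(z'-z)\Delta a\geq0,
\]
which is impossible since $\Delta a>0$. So $\phi$ is nondecreasing, and $Z$ is a singleton at each interior continuity point of $\phi$. Compactness gives $\phi(\theta+)\in Z(\theta)$, so $\phi(\theta+)=\phi(\theta)$.

(c) The Dini bound proves \eqref{eq:growth}. Since $\log a$ is nondecreasing, for $\theta>\ell$ we obtain
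\[
 \int_\theta^{\hi}\frac{dv}{d(v)}\leq\frac\alpha\kappa\log\frac{a(\hi)}{a(\theta)}<\infty.
\]
For an active good, $1/d$ is bounded near $\ell$ by Lemma~\ref{lem:contact}. For an inactive good, $d(v)\leq\nu(v)\leq v-\lo$, so the integral diverges at $\ell=\lo$.
\end{proof}

We now restore subscripts. The \emph{shadow menu} $\widehat M=(a,\hat t\,)$ assigns quality $a_j(\theta_j)$ of good $j$ and leaves rent
\[
 \widehat U(\theta)=\sum_j\int_{\lo_j}^{\theta_j}a_j=\frac1\alpha\sum_j\bigl[K_j-V_j(\theta_j)\bigr].
\]
It is a menu because each $a_j$ is nondecreasing with values in $[0,\bar x_j]$.

\subsection{An upper bound for all markets}\label{app:bound}

Fix an outcome with menu $M=(x,t)$. For another menu $\widetilde M=(\tilde x,\tilde t\,)$, define
\[
 \Lambda(\widetilde M):=\E\Bigl[\tilde t-t-\sum_j\bigl\{m_j(\theta_j)(\tilde x_j-x_j)+C_j'(x_j;\tilde x_j-x_j)\bigr\}\Bigr],
\]
where $C_j'(x_j;\cdot)$ is the one-sided directional derivative. Costs are Lipschitz, so by dominated convergence $\Lambda(\widetilde M)$ is the right derivative at zero of the profit from $(1-\varepsilon)M+\varepsilon\widetilde M$. Hence
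\begin{equation}\label{eq:foc}
 \Lambda(\widetilde M)\leq0\quad\text{for every menu }\widetilde M.
\end{equation}
Let $z_j(\theta)$ be the right derivative of $C_j$ at $x_j(\theta)$ if $x_j(\theta)<a_j(\theta_j)$. Otherwise let it be the left derivative, taken to be zero at the origin. Then $z_j\geq0$ and
\[
 q_j^-(z_j)\leq x_j\leq q_j(z_j),\qquad
 C_j(x_j)=z_jx_j-\pi_j(z_j),\qquad
 C_j'(x_j;a_j-x_j)=z_j(a_j-x_j).
\]
Define the slack $\sigma_j:=V_j-(\nu_j-z_j)(x_j-\alpha a_j)-\beta\pi_j(z_j)$.

\begin{lemma}[The bound and its equality conditions]\label{lem:bound}
Every outcome satisfies $\sigma_j\geq0$ and
\begin{equation}\label{eq:bound}
 \CS+\beta\Pi=\sum_jK_j+\alpha\Lambda(\widehat M)-\sum_j\E[\sigma_j]\leq\sum_jK_j.
\end{equation}
Suppose $\sigma_j=0$ at $\theta$. If $\theta_j\in J_j$, then $z_j\in Z_j(\theta_j)$ and $x_j=q_j(z_j)$. If $\theta_j\notin J_j$, then $x_j$ is efficient.
\end{lemma}

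\begin{proof}
We have $\CS+\beta\Pi=\E[\theta\cdot x-\alpha t-\beta\sum_j(m_jx_j+C_j(x_j))]$. Subtracting $\alpha\Lambda(\widehat M)$ cancels $t$. Since $\alpha\hat t=\sum_j(\alpha\theta_ja_j-K_j+V_j)$, what remains is the expectation of
\[
 \sum_j\Bigl[\theta_jx_j-\beta(m_j+z_j)x_j+\beta\pi_j(z_j)-\alpha\theta_ja_j+K_j-V_j+\alpha(m_j+z_j)(a_j-x_j)\Bigr].
\]
This equals $\sum_j(K_j-\sigma_j)$, which proves the identity.

Drop the subscript. If $z\leq\nu$, then $x\leq q(z)$ and \eqref{eq:HJ} give $\sigma\geq V-h(z;\nu,a)\geq0$. If $z>\nu$, then $a\leq q^-(\nu)\leq\bar q\leq q^-(z)\leq x$, so \eqref{eq:identity} gives $\sigma\geq D\geq0$. With \eqref{eq:foc}, this proves the bound.

On $J$, the equality $\sigma=0$ therefore requires $z\leq\nu$ and $h(z;\nu,a)=V$. Then $z<\nu$ by Lemma~\ref{lem:contact}, and $x=q(z)$ follows. Off $J$, we have $V=\beta\pi(\nu)$ and $a=q^-(\nu)$. If $z=\nu$, then $x$ is efficient. If $z\neq\nu$, then $\bar q$ lies between $x$ and $a$, so by \eqref{eq:identity} the equality $\sigma=0$ forces $x=a$. This quality is efficient.
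\end{proof}

\subsection{A market that attains the bound}\label{app:attain}

A \emph{path} for good $j$ is a pair of nondecreasing functions $\vartheta_j:[0,\infty)\to[\lo_j,\hi_j]$ and $\zeta_j:[0,\infty)\to[0,\bar\nu_j]$, with $\zeta_j$ right-continuous, such that
\begin{equation}\label{eq:path}
 \vartheta_j(s)=\vartheta_j(0)+\int_0^s\bigl[\nu_j(\vartheta_j(s'))-\zeta_j(s')\bigr]\,ds'.
\end{equation}
It lists the value and the virtual net value at rank $1-e^{-s}$. The next lemma is the usual virtual-surplus argument, carried out along a curve.

\begin{lemma}[Screening a comonotone market]\label{lem:path}
Given a path for each good, let $G$ be the law of $\vartheta(\tau)$. There is a profit-maximizing menu for $G$ that sells separately and gives type $\vartheta(s)$ the qualities $q_j(\zeta_j(s))$. Its payoffs are
\begin{equation}\label{eq:payoffs}
 \Pi=\sum_j\int_0^\infty e^{-s}\pi_j(\zeta_j)\,ds,\qquad
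 \CS=\sum_j\int_0^\infty e^{-s}\bigl[\nu_j(\vartheta_j)-\zeta_j\bigr]q_j(\zeta_j)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
For any menu, $U\circ\vartheta$ is Lipschitz. Since $x$ is a subgradient of $U$, its derivative is $x(\vartheta)\cdot\dot\vartheta$ wherever it and $\vartheta$ are both differentiable. Thus $\E[U]=U(\vartheta(0))+\int_0^\infty e^{-s}x(\vartheta)\cdot\dot\vartheta\,ds$. By \eqref{eq:path}, profit equals
\[
 \sum_j\int_0^\infty e^{-s}\bigl[\zeta_jx_j-C_j(x_j)\bigr]\,ds-U(\vartheta(0))
 \leq\sum_j\int_0^\infty e^{-s}\pi_j(\zeta_j)\,ds.
\]

The right derivative of $\vartheta_j$ is $\nu_j(\vartheta_j)-\zeta_j$, so $\zeta_j\leq\nu_j(\vartheta_j)$ everywhere. If $\vartheta_j$ is constant on $[s,s']$ with $s<s'$, then $\zeta_j(s)=\nu_j(\vartheta_j(s))\geq\zeta_j(s')$, so $\zeta_j$ is constant there too. Hence $q_j(\zeta_j)$ is a nondecreasing function of $\vartheta_j$. Extend this function by $0$ below the range of $\vartheta_j$ and by $\bar x_j$ above it. Sell each good according to its schedule, with zero rent at $\lo_j$. This menu has $U(\vartheta(0))=0$, attains the profit bound, and yields \eqref{eq:payoffs}.
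\end{proof}

For an active good, put $\lambda_j(\theta):=\int_{\ell_j}^\theta dv/d_j(v)$, which increases from $0$ to $T_j\in(0,\infty)$. Let $\vartheta_j=\lambda_j^{-1}$ on $[0,T_j]$ and $\vartheta_j=\hi_j$ afterward. Put $\zeta_j=\phi_j(\vartheta_j)$, noting that $\phi_j(\hi_j)=\bar\nu_j$ and $d_j(\hi_j)=0$. Since $d_j$ is bounded and right-continuous, $\vartheta_j$ is Lipschitz with right derivative $d_j(\vartheta_j)$. So $(\vartheta_j,\zeta_j)$ is a path. Using $V_j'=-\alpha a_j$ on $J_j$ and $\zeta_j\in Z_j(\vartheta_j)$, we have almost everywhere
\[
 -\frac{d}{ds}\bigl[e^{-s}V_j(\vartheta_j)\bigr]
 =e^{-s}\bigl[V_j+\alpha a_jd_j\bigr](\vartheta_j)
 =e^{-s}\bigl[d_j(\vartheta_j)q_j(\zeta_j)+\beta\pi_j(\zeta_j)\bigr].
\]
By \eqref{eq:payoffs}, this good contributes $V_j(\ell_j)=K_j$ to $\CS+\beta\Pi$. For an inactive good, take the constant path $(\lo_j,0)$, which contributes $0=K_j$.

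Let $G_\beta$ be the market generated by these paths. It is comonotone and has the marginals stated in Proposition~\ref{prop:char}. By Lemma~\ref{lem:bound} it is optimal, and $W(\beta)=\sum_jK_j$.

\subsection{Uniqueness of the market}\label{app:unique}

\begin{lemma}\label{lem:unique}
Every optimal outcome has market $G_\beta$. For each active good, almost surely, $x_j=q_j(\phi_j(\theta_j))$ if $\theta_j<\hi_j$, and $x_j$ is efficient if $\theta_j=\hi_j$.
\end{lemma}

\begin{proof}
Fix an optimal outcome. By \eqref{eq:bound}, $\Lambda(\widehat M)=0$ and $\sigma_j=0$ almost surely. Lemmas~\ref{lem:contact}, \ref{lem:mono}, and~\ref{lem:bound} then show that $\theta_j\geq\ell_j$ almost surely. They also show that, almost surely on $\{\theta_j\in J_j\}$,
\[
 z_j\in Z_j(\theta_j),\qquad x_j=q_j(z_j)>a_j(\theta_j),\qquad\rho_j:=\nu_j(\theta_j)-z_j>0.
\]
In particular, $z_j$ is the left derivative of $C_j$ at $x_j$ on this event.

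\medskip\noindent\emph{Step 1: perturbing the shadow menu.}
Suppose a menu has rent $\widehat U+f$ and qualities $a_j+b_j$. Suppose also that, almost surely, $b_j\neq0$ only if $\theta_j\in J_j$ and $a_j+b_j\leq x_j$. Relative to $\widehat M$, the payment changes by $\theta\cdot b-f$, and the cost term in $\Lambda$ changes by $\sum_j(m_j+z_j)b_j$. Thus \eqref{eq:foc} and $\Lambda(\widehat M)=0$ give
\begin{equation}\label{eq:test}
 \E\Bigl[\sum_j\rho_jb_j-f\Bigr]\leq0.
\end{equation}

A \emph{test function} for good $j$ is a $C^2$ function $g$ with $g(\ell_j)=0$ whose derivative is supported in a compact interval $I_j\subset(\ell_j,\hi_j)$. Let $f$ be $g(\theta_j)$ or $g(\theta_i)k(\theta_j)$, where $i\neq j$ and $g,k$ are test functions. For goods that do not enter $f$, set $I_j=\emptyset$. We claim that the rent $\widehat U+\varepsilon f$ and the qualities $a_j+\varepsilon\partial_jf$ meet the requirements above for all small $\varepsilon$ of either sign.

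By \eqref{eq:growth}, there is $\gamma>0$ with $a_j'\geq\gamma$ almost everywhere on each $I_j$. Let $R(\theta)=\sum_jR_j(\theta_j)$, where $R_j'(\theta_j)=\gamma\,|I_j\cap[\lo_j,\theta_j]|$. Each $a_j-R_j'$ is nondecreasing, so $\widehat U-R$ is convex. The $(i,j)$ entry of the Hessian of $f$ is bounded, and it vanishes unless $\theta_i\in I_i$ and $\theta_j\in I_j$. Hence $R+\varepsilon f$ is convex for small $|\varepsilon|$. Adding the two functions shows that the new qualities are subgradients of the new rent.

Quality $j$ changes only when $\theta_j\in I_j$. There, both $a_j$ and $q_j(z)-a_j$ for $z\in Z_j$ are bounded away from zero. So the new quality lies in $[0,\bar x_j]$, and where it has changed it is almost surely below $x_j$. Finally, the new rent is nondecreasing and vanishes at $\lo$, so it is nonnegative. This proves the claim, and \eqref{eq:test} yields
\begin{equation}\label{eq:weak}
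 \E\Bigl[\sum_j\rho_j\,\partial_jf-f\Bigr]=0.
\end{equation}

\medskip\noindent\emph{Step 2: the marginals.}
Let $S_j(v)=\Pr(\theta_j>v)$. For $f=g(\theta_j)$, equation \eqref{eq:weak} reads $\E[\rho_jg'(\theta_j)]=\int g'S_j$. Hence
\begin{equation}\label{eq:measure}
 \E\bigl[\rho_j\one\{\theta_j\in B\}\bigr]=\int_BS_j(v)\,dv
 \quad\text{for every Borel }B\subset(\ell_j,\hi_j).
\end{equation}
Since $\rho_j>0$, the law of $\theta_j$ is absolutely continuous on this interval. By Lemma~\ref{lem:mono}(b), $z_j=\phi_j(\theta_j)$ and $\rho_j=d_j(\theta_j)$ almost surely there. The density is therefore $S_j/d_j$, and
\[
 S_j(\theta)=S_j(\theta_0)\exp\Bigl\{-\int_{\theta_0}^\theta\frac{dv}{d_j(v)}\Bigr\},
 \qquad\ell_j<\theta_0<\theta<\hi_j.
\]
Let $\theta_0\downarrow\ell_j$. For an inactive good, Lemma~\ref{lem:mono}(c) gives $S_j(\theta)=0$, so $\theta_j=\lo_j$ almost surely. For an active good, $S_j=S_j(\ell_j)e^{-\lambda_j}$ on $[\ell_j,\hi_j)$.

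It remains to rule out an atom at $\ell_j$ for an active good. Since $a_j$ is continuous at $\ell_j$, we can choose $\theta_0\in(\ell_j,\hi_j)$ with $a_j(\theta_0)<q_j(\min Z_j(\ell_j))$. Put $b_j=(a_j(\theta_0)-a_j)^+$ on $[\ell_j,\hi_j]$ and $b_j=0$ below $\ell_j$, and let $f=\int_{\lo_j}^{\theta_j}b_j$. The schedule $a_j+b_j$ is nondecreasing. By Lemma~\ref{lem:mono}(b), it is almost surely below $x_j$ where $b_j\neq0$. So \eqref{eq:test} and \eqref{eq:measure} give
\[
 0\geq\E[\rho_jb_j]-\int b_jS_j=b_j(\ell_j)\,\E\bigl[\rho_j\one\{\theta_j=\ell_j\}\bigr].
\]
Because $b_j(\ell_j)>0$, there is no atom. This proves \eqref{eq:marginal}. With Lemma~\ref{lem:bound}, it also proves the claims about quality. Note that $\lambda_j(\theta_j)$ has the law of $\min\{\tau,T_j\}$.

\medskip\noindent\emph{Step 3: the joint distribution.}
Let $i\neq j$ be active. For test functions $g$ and $k$, \eqref{eq:weak} becomes
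\begin{equation}\label{eq:pair}
 \E\bigl[g(\theta_i)k(\theta_j)\bigr]
 =\E\bigl[d_i(\theta_i)g'(\theta_i)k(\theta_j)+d_j(\theta_j)k'(\theta_j)g(\theta_i)\bigr],
\end{equation}
where $d_ig'$ and $d_jk'$ are zero at the top values. By Step~2, $\E|d_i(\theta_i)g'(\theta_i)|=\int|g'|S_i\leq\|g'\|_1$. Also $\|g\|_\infty\leq\|g'\|_1$. Both sides of \eqref{eq:pair} are thus continuous bilinear forms in $(g',k')\in L^1\times L^1$. By density, \eqref{eq:pair} holds for all absolutely continuous $g$ and $k$ that vanish at $\ell_i$ and $\ell_j$.

Let $T=\min\{T_i,T_j\}$, $g=\min\{\lambda_i,T\}$, and $k=\min\{\lambda_j,T\}$. Put $X=g(\theta_i)$ and $Y=k(\theta_j)$. Then \eqref{eq:pair} says that
\[
 \E[XY]=\E\bigl[Y\one\{X<T\}+X\one\{Y<T\}\bigr].
\]
Each of $X$ and $Y$ has the law of $\min\{\tau,T\}$. Hence $\E[X^2]=\int_0^T2se^{-s}\,ds=2\E[X\one\{X<T\}]$, and likewise for $Y$. Therefore
\[
 \E\bigl[(X-Y)^2\bigr]=2\,\E\bigl[(X-Y)\bigl(\one\{X<T\}-\one\{Y<T\}\bigr)\bigr]\leq0,
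\]
because $\one\{\cdot<T\}$ is nonincreasing. So $X=Y$ almost surely. Take $j$ to be an active good with the largest $T_j$. Then $\theta_i=\vartheta_i(\lambda_j(\theta_j))$ almost surely for every $i$, and the market is $G_\beta$. If no good is active, Step~2 has already identified the market.
\end{proof}

\subsection{Completing the proof}\label{app:complete}

Proposition~\ref{prop:char} follows from Lemmas~\ref{lem:ode}, \ref{lem:D}, and~\ref{lem:unique} and the construction in Subsection~\ref{app:attain}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(ii)]
Let $\beta\geq1$. Since $\CS\geq0$,
\[
 \CS+\beta\Pi\leq\beta\,\TS\leq\beta\sum_j\E[\pi_j(\nu_j(\theta_j))]\leq\beta P^{\max}.
\]
Each $\pi_j\circ\nu_j$ is strictly increasing, so equality requires the market $\delta_{\hi}$. That market has payoffs $(0,P^{\max})$, and it is generated by the constant paths $(\hi_j,\bar\nu_j)$.

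Let $\beta<1$ be admissible. Lemma~\ref{lem:unique} identifies the optimal market. The market determines profit, and then $\CS=W(\beta)-\beta\Pi$. The path for each good does not depend on the other goods, so applying the result with $n=1$ identifies the marginals as the one-good optimizers. With \eqref{eq:payoffs}, this proves (i).

For an active good, \eqref{eq:marginal} gives a positive density on $[\ell,\hi)$ and an atom of mass $e^{-T}>0$ at $\hi$. The quality $q\circ\phi$ is nondecreasing, and $q(\phi(\ell))>a(\ell)\geq0$. Now suppose $q(0)=0$ and $q$ is differentiable on $(0,\bar\nu)$. For $\theta\in[\ell,\hi)$, the maximizer $z=\phi(\theta)$ lies in $(0,\nu(\theta))$, so
\[
 \bigl(\nu(\theta)-z\bigr)q'(z)=\alpha\bigl(q(z)-a(\theta)\bigr)>0.
\]
For fixed $z$, the left side strictly increases in $\theta$ and the right side decreases. Hence $\phi$ is strictly increasing. Since $q'(\phi)>0$, so is $q\circ\phi$. Lemma~\ref{lem:D} accounts for the exception in (ii).
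\end{proof}

\begin{lemma}[Continuity in the weight]\label{lem:cont}
On the admissible weights, $\CS_\beta$ and $\Pi_\beta$ are continuous, and $\Pi_\beta$ is nondecreasing.
\end{lemma}

\begin{proof}
Adding the optimality inequalities at two weights shows that $\Pi_\beta$ is nondecreasing. Profits lie in $[0,P^{\max}]$, so $W$ is Lipschitz. Let $\beta_k\to\beta$, and take any subsequence. The functions $\vartheta_j$ in the optimal paths are uniformly bounded and uniformly Lipschitz, and the $\zeta_j$ are uniformly bounded and monotone. By the Arzel\`a--Ascoli and Helly theorems, along a further subsequence the former converge pointwise and the latter almost everywhere. With the right-continuous version of each limiting $\zeta_j$, the limits satisfy \eqref{eq:path} and are paths.

Let $(c,p)$ be the payoffs that Lemma~\ref{lem:path} assigns to the limits. By \eqref{eq:payoffs} and dominated convergence, $\Pi_{\beta_k}\to p$. Since $q_j$ is upper semicontinuous and $\nu_j(\vartheta_j)-\zeta_j\geq0$, the reverse Fatou lemma gives $\limsup\CS_{\beta_k}\leq c$. Hence $c+\beta p\geq\lim W(\beta_k)=W(\beta)$. The limit outcome is optimal, so $p=\Pi_\beta$. This proves continuity of $\Pi_\beta$, and therefore of $\CS_\beta=W(\beta)-\beta\Pi_\beta$.
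\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Given uniqueness and continuity, we can argue as in \citet{K}. Let $\beta\in[0,1]$. A pair dominating $(\CS_\beta,\Pi_\beta)$ would also be optimal, contrary to (i). Conversely, let $(c,p)$ be efficient. Since $c\leq\CS_0$, efficiency requires $p\geq\Pi_0$. Also $p\leq P^{\max}=\Pi_1$. By Lemma~\ref{lem:cont}, $p=\Pi_\beta$ for some $\beta\in[0,1]$. Optimality gives $c\leq\CS_\beta$, and efficiency gives equality. Any outcome with these payoffs is optimal at $\beta$, so its market is $G_\beta$.
\end{proof}

\section{Geometry and Segmentation}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
(i) Every real weight is admissible. For $(c,p)\in\mathcal V$ and $\beta<0$, optimality gives $\Pi_\beta\leq p+P^{\max}/|\beta|$. So $\Pi_\beta\to P^{\min}$ as $\beta\to-\infty$. By Lemma~\ref{lem:cont}, each $p\in(P^{\min},P^{\max}]$ equals $\Pi_\beta$ for some $\beta\leq1$. Every outcome, and hence every segmentation, has payoffs $(c',p')$ with
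\[
 c'+\beta p'\leq\CS_\beta+\beta p.
\]
Thus $\Gamma(p)=\CS_\beta$, and no segmentation with profit $p$ does better. The same inequality gives $\Gamma$ a supporting line at $p$, which proves concavity. Theorem~\ref{thm:main}(i) gives uniqueness of the market. If aggregate profit is $P^{\min}$, every segment with positive weight has that profit, so the bound holds there as well.

(ii) The market $\delta_{\lo}$ has payoffs $(0,0)$, so $P^{\min}=0$. In any other market, the support of some $\theta_j$ has a maximum $b>\lo_j$, and $\nu_j(b)>0$. Offer quality $\varepsilon$ of good $j$ at price $\varepsilon(b-\nu_j(b)/2)$. A positive mass accepts, and each sale earns at least $\varepsilon\nu_j(b)/2-C_j(\varepsilon)$. This is positive for small $\varepsilon$. So only $\delta_{\lo}$ has zero profit, and $\Gamma(0)=0$.

Now let $0<p\leq P^{\max}$ and $0\leq c\leq\Gamma(p)$. Choose $\beta_0\leq1$ with $\Pi_{\beta_0}=p$. On $[\beta_0,1]$, the ratio $\CS_\beta/\Pi_\beta$ moves continuously from $\Gamma(p)/p$ to zero. Pick $\beta$ at which it equals $c/p$, and put $\mu=p/\Pi_\beta\in(0,1]$. Consider the market $\mu G_\beta+(1-\mu)\delta_{\lo}$. No menu earns a positive amount from type $\lo$, so profit is at most $\mu\Pi_\beta$. The menu of Lemma~\ref{lem:path} leaves type $\lo$ no rent, so it remains a menu when that type is given the outside option. Since $\Pi_\beta>0$, the market $G_\beta$ has no atom at $\lo$. The modified menu thus earns $\mu\Pi_\beta=p$ and yields consumer surplus $\mu\CS_\beta=c$. This proves the formula for $\mathcal V$. As $\Gamma\geq0=\Gamma(0)$, concavity extends to $[0,P^{\max}]$, and $\mathcal V$ is convex.
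\end{proof}

\section{Product Lines}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
Write $\theta_j=r_j(\omega_j)$. Two contracts can be added by adding grades and payments and averaging designs with weights proportional to grades. Buyer utility is additive under this operation. So convex combinations of menus are menus, and \eqref{eq:foc} holds with $m_j=0$. A menu of the index model \emph{lifts} to the product-line model if each buyer gets the contract of her index vector together with favorite designs, chosen measurably. The lift is incentive compatible because a misreport can at best deliver a favorite design.

At $\beta=1$ the objective is total surplus. It is at most $P^{\max}$, and equality requires all indices to be at their maxima. In any such market the seller extracts $P^{\max}$ with a lifted menu. This proves the claims about $\beta=1$. From now on let $\beta\in[0,1)$, so that all goods are active.

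\medskip\noindent\emph{Step 1: the value and the indices.}
Let $\widehat M$ be the lifted shadow menu. In the calculation of Lemma~\ref{lem:bound}, only the gross value $\theta\cdot x$ changes, and we obtain
\[
 \CS+\beta\Pi=\sum_jK_j+\alpha\Lambda(\widehat M)
 -\sum_j\E\bigl[\sigma_j+x_j(\theta_j-\omega_j\cdot\xi_j)\bigr]\leq\sum_jK_j.
\]
In the market $(\vartheta_j(\tau)e_j)_j$, the calculation of Lemma~\ref{lem:path} bounds profit by
\[
 \sum_j\int_0^\infty e^{-s}\bigl[\zeta_jx_j\,e_j\cdot\xi_j-C_j(x_j)\bigr]\,ds\leq\Pi_\beta,
\]
since $\zeta_j\geq0$ and $e_j\cdot\xi_j\leq1$. The lift of the menu in that lemma has payoffs $(\CS_\beta,\Pi_\beta)$. So this market is optimal.

In any optimal outcome, $\Lambda(\widehat M)=0$ and all the slack terms vanish. The menus used in Lemma~\ref{lem:unique} lift, and its proof never requires $x_j$ to be a function of $\theta$. It therefore shows that $\theta\sim G_\beta$ and determines the grades as stated there. Almost every buyer receives favorite designs, so total surplus is $\CS_\beta+\Pi_\beta$. Together with the value of $\CS+\beta\Pi$, this determines both payoffs. The proof of Theorem~\ref{thm:main}(iii) now identifies the frontier. This proves (i).

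\medskip\noindent\emph{Step 2: the tastes.}
Fix an optimal outcome and a line, and drop the subscript. Put $\psi(\xi)=1-e\cdot\xi\geq0$, which vanishes exactly on the favorite designs of $e$. Let $\chi(\omega)$ be the maximum of $\psi$ over the favorite designs of $\omega$. By the second hypothesis of (ii), it suffices to show that $\chi=0$ almost surely, because then $\omega=\theta e$.

For $\varepsilon>0$, let $\theta^\varepsilon=\max_{\xi\in\Xi}\{\omega\cdot\xi+\varepsilon\psi(\xi)\}$, and let $\xi^\varepsilon$ be a Borel maximizer. Then
\[
 0\leq\theta-\omega\cdot\xi^\varepsilon\leq\varepsilon\bigl(\psi(\xi^\varepsilon)-\chi\bigr).
\]
So every limit point of $\xi^\varepsilon$ as $\varepsilon\downarrow0$ is a favorite design, and $\psi(\xi^\varepsilon)\to\chi$. It follows that
\[
 \omega\cdot\xi^\varepsilon=\theta+o(\varepsilon),\qquad
 \theta^\varepsilon=\theta+\varepsilon\chi+o(\varepsilon),
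\]
with remainders that are $O(\varepsilon)$ uniformly in $\omega$.

Let $g\in C^2[0,\infty)$ satisfy $g(0)=g'(0)=0$, with $g''\geq0$ compactly supported in $(\ell,\hi)$. By \eqref{eq:growth}, we may scale $g$ so that $a-g'$ is nondecreasing. In the shadow menu, replace the offer for this line by the sum of two offers. The first is the lift of the one-good menu with schedule $a-g'$ and zero rent at zero. The second has grade $g'(\theta^\varepsilon)$, design $\xi^\varepsilon$, and rent $g(\theta^\varepsilon)\geq0$. It is incentive compatible because $g'(\theta^\varepsilon)\xi^\varepsilon$ is a subgradient of the convex function $\omega\mapsto g(\theta^\varepsilon)$.

The total grade differs from $a(\theta)$ by $g'(\theta^\varepsilon)-g'(\theta)$. This is $O(\varepsilon)$, and for small $\varepsilon$ it vanishes unless $\theta$ lies in a fixed compact subset of $(\ell,\hi)$. As in Step~1 of Lemma~\ref{lem:unique}, the new grade is feasible, and where it has changed it is almost surely below $x$. The grade changes by $\varepsilon\chi g''(\theta)+o(\varepsilon)$, and the payment changes by $\varepsilon\chi[\theta g''(\theta)-g'(\theta)]+o(\varepsilon)$. By \eqref{eq:foc}, $\Lambda(\widehat M)=0$, and dominated convergence,
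\[
 \E\bigl[\chi\,d(\theta)g''(\theta)\bigr]\leq\E\bigl[\chi g'(\theta)\bigr]=\int g''(v)N(v)\,dv,
 \qquad N(v):=\E\bigl[\chi\one\{\theta>v\}\bigr].
\]
Since $g''\geq0$ is arbitrary, this is an inequality between measures on $(\ell,\hi)$. The only taste with index $\hi$ is $\hi e$, and $\chi$ vanishes there. Hence
\[
 N(v)\leq\int_v^{\hi}\frac{N(v')}{d(v')}\,dv',\qquad\ell\leq v<\hi.
\]
The function $1/d$ is integrable, so Gronwall's inequality gives $N=0$. Because $\theta>\ell$ almost surely, $\chi=0$ almost surely.
\end{proof}

\end{document}
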